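\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\setlist{nosep}

\title{The Welfare Price of Monotonicity\\ in Layered Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layered approval rules for indivisible participatory budgeting (PB) convert weak rankings into approval votes and then aggregate the votes. Sreedurga and Narahari introduced these rules and tested them against ten axioms. We ask how much welfare the axioms cost under their cost-worthy layer, when the approved projects are small relative to the budget and differ in cost by a factor of at most $D$. First, we construct \emph{slot rules}. For every worth vector, they satisfy nine of the ten axioms and approximate the cardinality and cost welfare within a factor tending to $1+\ln D$. Second, we prove that this factor is optimal. For linear worth vectors, the lower bound holds for every anonymous layered rule that is candidate monotone, is non-crossing monotone, and has no ties when the approval scores are far apart. Third, we consider a two-approval layer, cost welfare, and single-valued rules that depend only on the scores. Here consistency, non-crossing monotonicity, and pro-affordability together cost a factor $\Theta(\log D)$, whereas any two of them cost only a constant.
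\end{abstract}

\section{Introduction}
In indivisible participatory budgeting (PB), agents vote on projects with given costs, and a rule funds a set of projects within a budget. A rule is usually judged by the welfare it produces and by the axioms it satisfies. Talmon and Faliszewski \cite{TF} proposed monotonicity axioms concerning costs and budgets. Elkind et al.\ \cite{EFSS} studied monotonicity with respect to rankings in multi-winner voting.

\medskip\noindent\textbf{Layered Approval Rules.}
Sreedurga and Narahari \cite{SN} brought both kinds of axioms to PB with weak rankings and added a new one, pro-affordability (see also the thesis \cite{S}). Their \emph{cost-worthy layer} lets an agent approve a project if she ranks it high enough for its cost, as specified by a \emph{worth vector}. Their cost-worthy rules maximize the welfare of the resulting votes. These rules miss some of the ten axioms considered in \cite{SN}. For example, they violate limit monotonicity unless the worth vector is almost constant, and with cost utilities they generally violate pro-affordability. It is natural to keep the layer and look for a better way to aggregate the votes. We determine how far this can go.

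The closest earlier construction comes from matching with budgets. Kawase and Iwasaki \cite{KI} replace a knapsack constraint by a transversal matroid with harmonic size limits, losing a factor logarithmic in the number of items. Our rules use their idea. Matroids inside a given constraint are also studied by Milgrom \cite{M} and by de Vries and Vohra \cite{dVV}, and Yokoi \cite{Y} relates matroids to substitutable choice. In voting, non-crossing monotonicity is known to characterize the weakly separable committee scoring rules \cite{FSST}. In PB, Fairstein et al.\ \cite{FVMG} bound the welfare lost to proportionality, and Flanigan et al.\ \cite{FMNS} examine how standard rules respond to changes in cost. We know of no earlier lower bound on the welfare lost to candidate and non-crossing monotonicity.

\medskip\noindent\textbf{Our Contributions and Outline.}
Suppose the approved projects cost between $p$ and $q\le Dp$, where $q$ is small relative to the budget $L$. Section~\ref{sec:slot} introduces slot rules, whose welfare ratio tends to at most $1+\ln D$. Section~\ref{sec:ax} shows that they satisfy all the axioms of \cite{SN} except inclusion maximality. It then proves our main results, which are two lower bounds.

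The first bound shows that $1+\ln D$ is optimal for linear worth vectors. It allows any anonymous way of aggregating the votes that is \emph{decisive}, meaning that it has no ties when the scores are far apart. Only candidate monotonicity and non-crossing monotonicity are needed: we show that they force a matroid structure on the outcomes. Along the way we correct a claim of \cite{SN}, as cost-worthy rules are not always candidate monotone (Example~\ref{ex:cm}).

The second bound needs only a two-approval layer and does not use candidate monotonicity. For single-valued rules that depend only on the scores, adding pro-affordability to consistency and non-crossing monotonicity raises the best ratio for cost utilities from $1$ to $\Theta(\log D)$. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llc}
\toprule
Rules and utilities & Axioms required & Best ratio\\
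\midrule
Anonymous, decisive, layered; & CM alone, or NC alone & $1$\\
$f(S)=|S|$ or $c(S)$ & CM and NC & $1+\ln D$\\
 & All except inclusion maximality & $1+\ln D$\\
\midrule
Single-valued, score-based; & Any two of consistency, NC, PA & at most $2$\\
$f(S)=c(S)$ & All three & $\Theta(\log D)$\\
\bottomrule
\end{tabular}
\caption{Welfare ratios as $q/L\to0$, in the worst case over worth vectors and cost ranges with $q\le Dp$. CM, NC, and PA denote candidate monotonicity, non-crossing monotonicity, and pro-affordability.}
\label{tab}
\end{table}

\section{Preliminaries and Notations}
An instance consists of agents $N$, projects $A$, costs $c:A\to\mathbb Z_{>0}$, a budget $L$, and a weak ranking $\succeq_i$ of $A$ for each agent $i$. The rank $r_i(a)$ is the index of the equivalence class of $a$ in $\succeq_i$. A set $S$ is \emph{feasible} if $c(S)\le L$. A rule $\R$ outputs a nonempty family of feasible sets, and a project \emph{wins} if it lies in one of them. A rule that always outputs one set is \emph{single-valued}.

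We write $S+a$ and $S-a$ for adding and removing a project, $\one_S$ for the indicator vector of $S$, and $e_a$ for $\one_{\{a\}}$. For a vector $v$, we write $v(S)=\sum_{a\in S}v(a)$, and $v|_S$ for the vector equal to $v$ on $S$ and zero elsewhere.

A \emph{worth vector} is a fixed non-increasing sequence $\alpha(1),\alpha(2),\dots$ of nonnegative integers. The cost-worthy layer gives agent $i$ the vote $A_i=\{a:c(a)\le\alpha(r_i(a))\}$. The \emph{score} $v(a)$ is the number of votes containing $a$. Throughout, the utility function $f$ is $f(S)=|S|$ or $f(S)=c(S)$, and the \emph{welfare} of $S$ is
\[
w(S)=\sum_{i\in N}f(A_i\cap S)=\sum_{a\in S}f(\{a\})\,v(a).
\]
The cost-worthy rule $W_{f,\alpha}$ outputs the feasible sets of maximum welfare.

\begin{definition}[Ratio]
The \emph{ratio} of a rule at $(p,q,L)$ is the least $\rho\in[1,\infty]$ with the following property. In every instance with budget $L$ whose approved projects all cost between $p$ and $q$, we have $w(S)\ge w(T)/\rho$ for every output $S$ and every feasible $T$.
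\end{definition}

\begin{definition}[Classes of Rules]
A rule is \emph{$\alpha$-layered} if it depends on the rankings only through $(A_i)_{i\in N}$. It is \emph{score-based} if it depends on the agents and their rankings only through $v$.

Call a project \emph{eligible} if it costs at most $\alpha(1)$. A rule is \emph{decisive} if for all $A,c,L$ there is a number $M$ such that the following holds. Whenever the eligible projects have positive scores, any two of which differ by a factor of at least $M$, all output sets contain the same eligible projects.
\end{definition}

Every single-valued rule is decisive. So is $W_{f,\alpha}$, with $M=L+1$.

We now recall the axioms of \cite{SN}. To \emph{lift $x$ over $y$} is to exchange the two projects in one ranking in which $r_i(x)=r_i(y)+1$. This does not decrease $v(x)$, does not increase $v(y)$, and changes no other score.
\begin{itemize}
\item \emph{Anonymity} and \emph{neutrality}: the rule is symmetric in the names of agents and of projects, respectively.
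\item \emph{Consistency}: a set output for two disjoint electorates is output for their union.
\item \emph{Candidate monotonicity}: a winner still wins after it is lifted.
\item \emph{Non-crossing monotonicity}: an output $S$ is still output after some $x\in S$ is lifted over some $y\notin S$.
\item \emph{Splitting monotonicity}: if a winner is replaced, in each agent's equivalence class, by pieces of the same total cost, then some piece wins.
\item \emph{Discount monotonicity}: a winner of cost at least $2$ still wins if its cost falls by $1$.
\item \emph{Limit monotonicity}: if no project costs $L+1$, a winner at budget $L$ wins at budget $L+1$.
\item \emph{Inclusion maximality}: every feasible superset of an output is an output.
\item \emph{Pro-affordability}: if $x$ wins, $c(y)<c(x)$, and $y\succeq_i x$ for all $i$, then $y$ wins.
\end{itemize}

\smallskip
We use some standard facts about matroids \cite{O}. The \emph{greedy algorithm} scans the elements in a given order and accepts each one that keeps the accepted set independent. In a matroid, it accepts an element exactly when the earlier elements do not span it. It therefore selects a largest independent subset of every prefix of the order. A basis $S$ is its outcome exactly when each $b\notin S$ comes last in the unique circuit of $S+b$.

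\section{Slot Rules}\label{sec:slot}
Welfare maximization can make one project depend on the support of another. As the next example shows, a project can then be harmed by overtaking its partner.

\begin{example}\label{ex:cm}
Let $L=3$ and $\alpha=(3,1,0)$, and let $x,y,z$ cost $1,2,3$. Agent $1$ ranks $y\succ x\succ z$, so her vote is $\{x,y\}$. The other agents rank $z\succ y\succ x$, so their vote is $\{z\}$. Take one such agent if $f(S)=c(S)$ and two if $f(S)=|S|$. Then $W_{f,\alpha}$ outputs $\{x,y\}$ and $\{z\}$, so $x$ wins. If agent $1$ lifts $x$ over $y$, her vote becomes $\{x\}$ and the only output is $\{z\}$. Thus $W_{f,\alpha}$ violates candidate monotonicity, contrary to \cite[Theorem~7]{SN}.
\end{example}

Slot rules avoid such dependence by cutting the budget into slots before seeing the votes. Each slot holds one project. Fix integers $1\le p<q$ and $K\ge1$, and put
\[
\gamma=(q/p)^{1/K},\qquad s_j=p\gamma^j,\qquad \Lambda=1+K(\gamma-1),\qquad B=\max(0,L-Kq)/\Lambda .
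\]
Create $\lceil B/s_{j-1}-B/s_j\rceil$ slots of size $s_j$ for $1\le j<K$, and $\lceil B/s_{K-1}\rceil$ slots of size $s_K=q$. If $B=0$ there are no slots, and otherwise their total size is at most $\Lambda B+Kq=L$. For $1\le j\le K$, at least $B/s_{j-1}$ slots are larger than $s_{j-1}$.

\begin{definition}[Slot Rules]
Given a priority order $\tau$ on projects, the single-valued rule $Q_\tau$ scans the projects by decreasing score. It breaks ties by increasing cost and then by $\tau$. Each project takes a smallest free slot of size at least its cost, and is rejected if there is none. The rule $Q$ outputs the outcomes of $Q_\tau$ for all $\tau$.
\end{definition}

At any moment of the scan, let $s$ be the size of a largest free slot, or $0$ if none is free. A free slot has been free all along, so
\begin{equation}\label{eq:slot}
\parbox{0.82\textwidth}{every scanned project of cost at most $s$ was accepted, and every slot larger than $s$ holds a project costing more than $s$.}
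\end{equation}
Hence a project is rejected only if it cannot be placed together with the accepted projects, even after reassigning them. So $Q_\tau$ is the greedy algorithm in the transversal matroid of sets that fit into distinct slots.

\begin{theorem}\label{thm:upper}
For every worth vector, both utility functions, and every $L>Kq$, the rules $Q_\tau$ and $Q$ have ratio at most $\Lambda L/(L-Kq)$ at $(p,q,L)$. This bound tends to $1+\ln(q/p)$ as $L/q\to\infty$ and then $K\to\infty$.
\end{theorem}
\begin{proof}
Let $S$ be an output and let $T$ be feasible. For an integer $\theta\ge1$, the projects of score at least $\theta$ form a prefix $P_\theta$ of the scan. Apply \eqref{eq:slot} at the end of this prefix. If $s=q$, then $P_\theta\subseteq S$.

Otherwise, $\max(s,p)=s_{j-1}$ for some $j\le K$. The set $S$ contains every project of $P_\theta$ costing at most $s$. Each other project of $P_\theta$ costs at least $s_{j-1}$. Of these projects, $S$ contains at least $B/s_{j-1}$, with total cost at least $B$. The set $T$ contains at most $L/s_{j-1}$ of them, with total cost at most $L$.

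In both cases $f(S\cap P_\theta)\ge(B/L)f(T\cap P_\theta)$. Summing over $\theta$ gives $w(S)\ge(B/L)w(T)$.
\end{proof}

\section{Axiomatic Analysis}\label{sec:ax}
We first verify the axioms for slot rules and then show that their loss of welfare is unavoidable.

\subsection{Axioms Satisfied by Slot Rules}
\begin{theorem}\label{thm:axioms}
For every worth vector, $Q$ is score-based and decisive, and satisfies all the axioms except inclusion maximality. The same holds for $Q_\tau$, apart from neutrality.
\end{theorem}
\begin{proof}
Both rules are score-based, hence anonymous, and $Q$ is neutral. If the eligible projects have distinct positive scores, they are scanned first and in an order independent of $\tau$. This gives decisiveness.

\emph{Consistency.} Suppose $S$ is chosen for one electorate under $\tau$ and for another under $\tau'$. If $a$ precedes $b$ in both scans, it also precedes $b$ in the scan for the union under $\tau$. The circuit criterion shows that $S$ is chosen for the union under $\tau$.

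The remaining axioms pass from the rules $Q_\tau$ to $Q$, so we fix $\tau$.

\emph{Candidate and non-crossing monotonicity.} Lifting $x$ can only shrink its set of predecessors, so they still do not span it. If $x\in S$ is lifted over $y\notin S$, no project outside $S$ overtakes a member of $S$. The circuit criterion applies again.

\emph{Pro-affordability.} If $c(y)<c(x)$ and $y\succeq_i x$ for all $i$, then $v(y)\ge v(x)$. So $y$ is scanned before $x$, while the slot of $x$ is still free.

\emph{Discount and splitting monotonicity.} A split into one piece is only a renaming. Otherwise, let $x'$ be the discounted winner $x$, or the first piece of $x$ to be scanned. It costs less than $x$ and has at least the score of $x$. The other old projects keep their scores. So the new scan agrees with the old one until it reaches $x'$, and at that moment the slot of $x$ is still free.

\emph{Limit monotonicity.} Raising $L$ only adds slots and does not change the order of the scan. Let $\Phi\subseteq\Phi'$ be the multisets of free slot sizes in the two runs. When a project takes a slot from $\Phi'$, either it takes the same size from $\Phi$, or that size does not occur in $\Phi$. So the inclusion persists, and every project accepted with $\Phi$ is accepted with $\Phi'$.
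\end{proof}

\subsection{The Price of the Axioms for Strict Rankings}
The following bound matches Theorem~\ref{thm:upper}. Its proof uses only strict rankings.

\begin{theorem}\label{thm:lower}
For all $D>1$ and $0<\varepsilon<1$, there are integers $p,q,L$ with $p<q\le\min(Dp,\varepsilon L)$ such that the following holds for the linear worth vector $\alpha=(q,q-1,\dots,1,0,0,\dots)$ and both utility functions. Every anonymous, decisive, $\alpha$-layered rule that satisfies candidate and non-crossing monotonicity has ratio at least $1+\ln D-\varepsilon$ at $(p,q,L)$.
\end{theorem}

Such a rule need not optimize anything, and it may use the scores arbitrarily. We first find scores on which it depends only on their order. This use of Ramsey's theorem is familiar from decision tree lower bounds \cite{MSM}. On those scores, the rule turns out to be the greedy algorithm of a matroid.

\begin{lemma}\label{lem:matroid}
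Let $q<L$ and $\alpha=(q,q-1,\dots,1,0,0,\dots)$. Let $\R$ be a rule as in Theorem~\ref{thm:lower}, with finite ratio $\rho$ at $(p,q,L)$. Let $Z$ be a set of $k\ge2$ projects with distinct costs in $[p,q]$. Then there is a matroid on $Z$ such that
\begin{enumerate}
\item every independent set is feasible, and
\item every feasible $T\subseteq Z$ contains an independent set $J$ with $\rho f(J)\ge f(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add $q+1$ dummy projects of cost $L$. They are never approved, and no feasible set contains both a dummy and a project of $Z$. Choose an integer $M>\max(k,\rho L)$ that witnesses decisiveness. Take it so large that $\rho L/M$ is less than every positive number of the form $f(T)-\rho f(J)$ with $J,T\subseteq Z$.

By Ramsey's theorem, there is $\nu$ such that every colouring of the $k$-subsets of a $\nu$-set with $2^{k\cdot k!}$ colours is constant on the $k$-subsets of some $(2k+1)$-set. We use $n=kM^\nu$ agents.

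\smallskip\noindent\emph{Step 1: changing one vote.}
A project $a\in Z$ is approved exactly when its rank is at most $\ell(a)=q+1-c(a)$. We describe a strict ranking by placing at most two projects of $Z$ in the first $q+1$ positions and filling the rest of these positions with dummies.

Every $v\in\mathbb Z_{\ge0}^Z$ with $v(Z)\le n$ arises from a profile in which each vote has at most one project. Since $\R$ is anonymous and layered, its output on such a profile depends only on $v$. Call it $\R(v)$. Let $S\in\R(v)$ and $a\in S\cap Z$. We claim the following, where $b\ne a$ is any project with $v(b)>0$.
\begin{enumerate}[label=(\roman*)]
\item If $v(Z)<n$, then $S\in\R(v+e_a)$.
\item If $c(a)>c(b)$, then $a$ wins at $v-e_b$. If also $b\notin S$, then $S\in\R(v-e_b)$.
\item The project $a$ wins at $v-e_b+e_a$. If $b\notin S$, then $S\in\R(v-e_b+e_a)$.
\end{enumerate}
For (i), represent an empty vote with $a$ at rank $\ell(a)+1$, and lift $a$ over the dummy above it.

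For (ii), represent a vote $\{b\}$ with $b$ at rank $\ell(b)$ and $a$ just below it. Since $\ell(a)<\ell(b)$, lifting $a$ over $b$ makes the vote empty. The two monotonicity axioms give the two conclusions.

For (iii), the case $c(a)>c(b)$ follows from (ii) and (i). Otherwise $\ell(a)>\ell(b)$. Represent a vote $\{b\}$ with $b$ first and $a$ at rank $\ell(a)+1$. Lifting $a$ over a dummy gives the vote $\{a,b\}$, and $S$ is still output. The same vote arises with $b$ at rank $\ell(b)$ and $a$ just below it. In that ranking, lifting $a$ over $b$ gives the vote $\{a\}$. This proves (iii).

\smallskip\noindent\emph{Step 2: passing to orders.}
Take a $k$-subset of $\{M,M^2,\dots,M^\nu\}$ and a linear order $\pi$ of $Z$. Assign these numbers as scores, decreasing along $\pi$. Every output contains the first project $a$, because a feasible set without it has welfare at most $Lv(a)/M<v(a)/\rho$. So no output contains a dummy, and by decisiveness the output is a single subset of $Z$.

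Colour the $k$-subset by the map from orders to outputs. We obtain \emph{levels} $h_1<\dots<h_{2k+1}$ such that, whenever the scores are distinct levels, the output $G(\pi)$ depends only on their order $\pi$. The map $G$ has three properties.
\begin{enumerate}[label=(\Alph*)]
\item Moving a winner up does not change the output.
\item Moving $b$ down preserves every winner $a$ that precedes $b$ or costs more than $b$.
\item Moving a loser down does not change the output.
\end{enumerate}
To prove them, realize $\pi$ so that a level is unused at the destination of the moved project. Repeating (i) gives (A). Repeating (ii) gives (B) when $c(a)>c(b)$.

If $a$ precedes $b$, also leave a level unused just above $a$. This needs $k+2\le2k+1$ levels. Use (iii) to transfer points from $b$ to $a$ until $b$ reaches its destination. The score of $a$ at most doubles, so (i) lets us raise it to the unused level. This proves the rest of (B). The same argument proves (C), with $a$ the first project of $\pi$.

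\smallskip\noindent\emph{Step 3: the rule is greedy.}
Call a set \emph{independent} if it is contained in some $G(\pi)$. Independent sets are feasible.

If an independent set $J$ is a prefix of $\pi$, then $J\subseteq G(\pi)$. Indeed, start from an order whose output contains $J$. Use (A) to bring $J$ to the top in the required order. Then move the other projects to the bottom one at a time, in the order $\pi$. By (B), all of $J$ still wins.

Now let $z\notin G(\pi)$, and let $U$ be the set of winners preceding $z$. By (C), we may move the losers preceding $z$ to the bottom without changing the output. Then $U+z$ is a prefix, so it is not independent. Hence $G(\pi)$ is the outcome of the greedy algorithm along $\pi$.

\smallskip\noindent\emph{Step 4: the independent sets form a matroid.}
Suppose not. Then there are independent sets $J,J'$ with $|J'|>|J|$ such that no project of $J'\setminus J$ can be added to $J$. Choose them with $|J\setminus J'|$ minimum. Clearly $J\not\subseteq J'$, so pick $z\in J\setminus J'$ and put $U=J-z$. Using minimality twice, we find distinct $x,y\in J'\setminus J$ with $U+x+y$ independent. Name them so that $c(y)>c(x)$.

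Neither $U+z+x$ nor $U+z+y$ is independent. Along an order beginning $U,x,z,y$, the greedy algorithm therefore accepts $x$, rejects $z$, and accepts $y$. If $x$ is moved just below $z$, it accepts $z$ and rejects $y$. This contradicts (B).

\smallskip\noindent\emph{Step 5: large independent sets.}
Let $T\subseteq Z$ be feasible and nonempty. Give score $h_{k+1}$ to its projects and $h_k$ to the rest of $Z$. Let $S$ be an output, which is a nonempty subset of $Z$ because $\rho$ is finite. We have
\[
\rho\bigl(f(S\cap T)\,h_{k+1}+Lh_k\bigr)\ge f(T)\,h_{k+1}.
\]
So $f(T)-\rho f(S\cap T)\le\rho L/M$, and the choice of $M$ gives $\rho f(S\cap T)\ge f(T)$.

It remains to see that $S$ is independent. Fix $a\in S$. By (iii), transfer points to $a$ from $Z\setminus S$ until those projects have distinct levels among $h_1,\dots,h_k$. Now $v(a)\le kh_{k+1}\le h_{k+2}$. By (i), raise the members of $S$ to distinct levels among $h_{k+2},\dots,h_{2k+1}$. The set $S$ remains an output throughout, so it equals some $G(\pi)$.
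\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t$ be a large integer, let $u=\lfloor Dt\rfloor$, and let $L_0\ge u/\varepsilon$ be a multiple of $u!$. For $t<j\le u$, take a group $Z_j$ of $L_0/j$ projects, and let $k$ be the total number of projects. Give the members of $Z_j$ distinct integer costs in $(k(j-1),kj]$. Put $p=kt$, $q=ku$, and $L=kL_0$.

Suppose the rule has finite ratio $\rho$, and take the matroid of Lemma~\ref{lem:matroid}. Each $Z_j$ is feasible, and its costs differ by a factor of at most $(t+1)/t$. For either utility function, it therefore contains an independent set of size at least $\frac{t}{t+1}\cdot\frac{L_0}{\rho j}$.

Let $S$ be the greedy basis for the order of decreasing cost. The number $n_j=|S\cap(Z_j\cup\dots\cup Z_u)|$ is at least this size. Since $S$ is feasible,
\[
L_0\ \ge\ \frac{c(S)}k\ \ge\ t\,n_{t+1}+\sum_{j=t+2}^{u}n_j
\ \ge\ \frac{L_0}{\rho}\cdot\frac t{t+1}\Bigl(\frac t{t+1}+\sum_{j=t+2}^{u}\frac1j\Bigr).
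\]
The resulting lower bound on $\rho$ tends to $1+\ln D$ as $t\to\infty$.
\end{proof}

The next proposition, proved in the Appendix, shows that both axioms and the decisiveness assumption are needed.

\begin{proposition}\label{prop:drop1}
Fix $\alpha$, $f$, and $q$. For any two of decisiveness, candidate monotonicity, and non-crossing monotonicity, some score-based rule has both properties and has ratio at most $L/(L-2q)$ at $(p,q,L)$ for all $L>2q$.
\end{proposition}

\subsection{The Price of the Axioms for Indivisible PB}
Theorem~\ref{thm:lower} uses a worth vector with many distinct entries. We now show that pro-affordability leads to a logarithmic loss even when each agent simply approves the eligible projects in her top two ranks. Again the proof uses only strict rankings.

\begin{theorem}\label{thm:pa}
Let $q=2^K$ with $K\ge1$, let $L>q$ be a multiple of $q$, and let $\alpha=(q,q,0,0,\dots)$ and $f(S)=c(S)$. Every single-valued score-based rule that satisfies consistency, non-crossing monotonicity, and pro-affordability has ratio at least $K/7$ at $(1,q,L)$.
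\end{theorem}

For $L\ge2Kq$, the rule $Q_\tau$ has all these properties and ratio at most $2(K+1)$. So the bound is tight up to a constant factor.

For the proof, a \emph{selector} on a set $Z$ of projects is a map $g:\mathbb Q_{\ge0}^Z\to2^Z$ such that:
\begin{enumerate}[label=(\alph*)]
\item the vectors with a given outcome are closed under positive rational combinations;
\item raising scores in $g(v)$ and lowering scores outside $g(v)$ does not change the outcome;
\item if $x\in g(v)$, $c(y)<c(x)$, and $v(y)\ge v(x)$, then $y\in g(v)$.
\end{enumerate}

\smallskip
For disjoint $U,X\subseteq Z$ and $v$ supported on $X$, let $g_{U,X}(v)=g(v+t\one_U)\cap X$ for all large rational $t$. This is well defined, since by (a) each outcome occurs on an interval of values of $t$.

The map $g_{U,X}$ is a selector on $X$. Properties (b) and (c) are immediate. For (a), suppose $g_{U,X}(u)=g_{U,X}(v)=S$. For large $t$, property (b) shows that $g(u+t\one_U)$ and $g(v+t\one_U)$ both equal $g((u+v)|_S+t\one_U)$, so (a) for $g$ applies. Property (b) also gives
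\begin{equation}\label{eq:minor}
g_{U,X}(v|_X)=g(v)\cap X\qquad\text{whenever }U\subseteq g(v)\subseteq U\cup X .
\end{equation}

The key lemma says that expensive projects cannot displace more score than they have themselves, however large the difference in cost.

\begin{lemma}\label{lem:stable}
Let $g$ be a selector on $E\cup Y$, where each project of $Y$ is cheaper than each project of $E$, and suppose $Y\subseteq g(\one_Y)$. Then every strictly positive $v$ satisfies
\[
v(Y\setminus g(v))\le v(E\cap g(v)).
\]
\end{lemma}
\begin{proof}
The case $Y=\emptyset$ is trivial. If $E=\emptyset$, then (a) and (b) give $g(v)=Y$. For the other cases we use induction on $|E\cup Y|$.

First let $v$ be positive with $g(v)=T\ne E$. Put $U=Y\cap T$ and $X=(Y\setminus T)\cup(E\cap T)$, a proper subset of $E\cup Y$. For $t\ge1$ we have $g(\one_{Y\setminus T}+t\one_U)=g(\one_Y)$, so the induction hypothesis applies to $g_{U,X}$. With \eqref{eq:minor}, it gives
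\begin{equation}\label{eq:one}
v(Y\setminus T)\le v(E\cap T)\qquad\text{for all positive $v$ with }g(v)=T\ne E.
\end{equation}
This proves the lemma except when the outcome is $E$.

Next let $T\ne Y$ be the outcome of some positive vector. Put $U=E\cap T$ and $X=(Y\cap T)\cup(E\setminus T)$, again a proper subset. Scaling that vector down and using (b) gives $g(\one_{Y\cap T}+t\one_U)=T$ for $t\ge1$. So the induction hypothesis applies to $g_{U,X}$, and \eqref{eq:minor} gives
\begin{equation}\label{eq:two}
v(Y\cap T)\le v(E\setminus T)\qquad\text{for all positive $v$ with }g(v)=E.
\end{equation}

Write $\Delta(v)=v(Y)-v(E)$, and suppose that a positive $v$ has $g(v)=E$ and $\Delta(v)>0$. Choose a rational $\eta>0$ with $(1+\eta)v(E)\le v(Y)$. For $y\in Y$, put
\[
u_y=\eta v+v|_E+v(Y)\,e_y .
\]
This vector is positive, and $\Delta(u_y)=(1+\eta)\Delta(v)>0$. It gives $y$ at least the score of every project in $E$, so $g(u_y)\ne E$ by (c).

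By (a), the rational points of the segment from $v$ to $u_y$ split into finitely many intervals of constant outcome. The first has outcome $E$. Let $T\ne E$ be the outcome of the second. If $T\ne Y$, then by continuity the inequalities \eqref{eq:one} and \eqref{eq:two} both hold at the common endpoint of these two intervals. Their sum says that $\Delta\le0$ there. But $\Delta$ is positive on the whole segment, so $T=Y$.

Thus for each $y$ there is a rational $t_y\in(0,1]$ with $g((1-t_y)v+t_yu_y)=Y$. Add these vectors with coefficients $v(y)/t_y$. The result is a positive multiple of $v$, because $\sum_{y\in Y}v(y)u_y=(1+\eta)v(Y)\,v$. By (a), $g(v)=Y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pa}]
Assume the ratio $\rho$ is finite. For $1\le j\le K$, let $Z_j$ consist of $L/2^j$ projects of cost $2^j$, and let $Z$ be their union. Add a project $o$ of cost $1$ and two dummies $d,d'$ of cost $L$. Every nonnegative integer score vector $v$ on $Z+o$ can be realized. Let $F(v)$ be the output. By consistency, $F$ extends to rational vectors by scaling and satisfies (a).

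Let $x\in Z+o$ be a winner, so that the dummies lose. We record three facts.
\begin{itemize}
\item Raising $v(x)$ preserves the output. Add an agent whose ranking begins $d,d',x$, which changes no score, and lift $x$.
\item Transferring score from a loser $b$ to $x$ preserves the output. Represent a vote $\{b\}$ by a ranking that begins $d,b,x$, and lift $x$.
\item Property (c) holds. If $v(y)\ge v(x)$, let all agents approving $x$ begin with $y,x$, and let all other agents rank $x$ last. Then pro-affordability applies.
\end{itemize}

\smallskip
For $v\in\mathbb Q_{\ge0}^Z$, take any rational $t>0$ with $t\ge\max_a v(a)$. The set $F(v+te_o)$ has positive welfare, so by (c) it contains $o$. It is therefore independent of $t$. Put $g(v)=F(v+te_o)\cap Z$. This is a selector on $Z$, since we can lower a loser by transferring its score to $o$.

We now construct feasible sets $Y_j\subseteq Z_1\cup\dots\cup Z_j$ with $Y_j\subseteq g(\one_{Y_j})$, starting from $Y_0=\emptyset$. Let $v_j$ give score $2^j$ to each project of $Z_j$, score $2c(y)\le2^j$ to each $y\in Y_{j-1}$, and score $0$ to the rest of $Z$. Put
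\[
X_j=Y_{j-1}\cup Z_j,\qquad Y_j=g(v_j)\cap X_j,\qquad \beta_j=c(Y_j\cap Z_j).
\]
Scaling $v_j$ down and using (b) shows that $Y_j\subseteq g(\one_{Y_j})$.

Lemma~\ref{lem:stable}, applied to $g_{\emptyset,X_j}$, gives $2c(Y_{j-1}\setminus Y_j)\le\beta_j$. Hence $c(Y_j)\ge c(Y_{j-1})+\beta_j/2$. Since $Y_K$ is feasible, $\sum_j\beta_j\le2L$.

At the scores $v_j+2^je_o$, the feasible set $Z_j$ has welfare $2^jL$. The output has welfare at most $2^j+2^j\beta_j+2\sum_{i<j}2^i\beta_i$. Therefore
\[
L/\rho\le1+\beta_j+2\sum_{i<j}2^{i-j}\beta_i .
\]
Summing over $j$ gives $KL/\rho\le K+3\sum_j\beta_j\le7L$.
\end{proof}

All three axioms are needed, as we prove in the Appendix.

\begin{proposition}\label{prop:drop2}
Fix $\alpha$ and let $f(S)=c(S)$. For any two of consistency, non-crossing monotonicity, and pro-affordability, some single-valued score-based rule satisfies both and has ratio at most $1+L/(L-q)$ at $(p,q,L)$ whenever $L>q$.
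\end{proposition}

Finally, an elementary argument shows that a single-valued rule with bounded ratio must give up either limit monotonicity or inclusion maximality.

\begin{proposition}
Let $2\le q\le L$, and let $\alpha$ have first entry $q$ and some entry $0$. Every single-valued rule satisfying limit monotonicity and inclusion maximality has ratio at least $\lfloor L/q\rfloor$ at $(p,q,L)$, for both utility functions.
\end{proposition}
\begin{proof}
One agent ranks $\lfloor L/q\rfloor$ projects of cost $q$ jointly first and $L$ projects of cost $1$ last. Between them she ranks enough dummies of cost $L+1$ to leave the unit-cost projects unapproved. Raise the budget from $q$ to $L$ in unit steps. By inclusion maximality, each output spends its whole budget. By limit monotonicity, each step therefore adds exactly one unit-cost project. So at most one approved project is ever funded.
\end{proof}

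\section{Conclusion}
For anonymous, decisive rules built on the cost-worthy layer, and for projects small relative to the budget, the worst-case price of candidate and non-crossing monotonicity is exactly $1+\ln D$. Once it is paid, all the other axioms of \cite{SN} except inclusion maximality come at no further cost. The rules that achieve this may leave much of the budget unspent. For single-valued score-based rules and cost utilities, replacing candidate monotonicity by consistency and pro-affordability still leaves a logarithmic loss.

Our lower bounds concern particular worth vectors, and the profiles behind Theorem~\ref{thm:lower} have very many agents, many of whom approve nothing. It remains open to find the price for each individual worth vector, for bounded electorates, and for the greedy-truncation layer of \cite{SN}. We also do not know whether rules that read the full rankings can do better.

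\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:drop1}]
\emph{Without candidate monotonicity.} The rule $W_{f,\alpha}$ is decisive and has ratio $1$. When a member of $S$ is lifted over a non-member, $w(S)$ does not fall, and no set gains more welfare than $S$. This gives non-crossing monotonicity.

\emph{Without non-crossing monotonicity.} Sort the projects by decreasing welfare per unit cost, with fixed tie-breaking, and fund the longest feasible prefix. Lifting a project only shrinks its set of predecessors, so this rule is candidate monotone. It either funds all approved projects or spends more than $L-q$ on those with the highest welfare per unit cost. So its ratio is at most $L/(L-q)$.

\emph{Without decisiveness.} Consider only projects of cost at most $q$. Output every feasible set of them whose welfare is at least $\max(0,1-2q/L)$ times the best possible. Non-crossing monotonicity holds as in the first case. Every affordable project of cost at most $q$ always wins. This is clear if $L\le2q$. Otherwise, add the project to the outcome of the previous rule, run on these projects with budget $L-q$. So candidate monotonicity holds trivially.
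\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop2}]
\emph{Without pro-affordability.} Use $W_{f,\alpha}$ with ties broken by a fixed order on sets. It is consistent because welfare is additive over agents, and it is non-crossing monotone as above.

\emph{Without consistency.} Scan the projects in the order used by $Q_\tau$, and fund each one that fits in the remaining budget. The ratio is at most $L/(L-q)$ as above. After a winner is lifted over a loser, each loser is still preceded by the winners that blocked it, so the output is unchanged. A cheaper project with at least the score of a winner is scanned earlier and also fits. This gives pro-affordability.

\emph{Without non-crossing monotonicity.} Consider only projects of cost less than $L$, and write $z_a=c(a)/L$. If none is approved, output $\emptyset$. Otherwise output the set maximizing
\[
w(S)\prod_{a\in S}(1-z_a),
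\]
with ties broken by a fixed order that puts larger sets first. The objective is linear in the scores, so the rule is consistent.

Let $S$ be the maximizer, and put $\mu=w(S)/L=\sum_{a\in S}z_av(a)>0$. For $x\in S$, comparing $S$ with $S-x$ gives $v(x)\ge\mu$. Hence $\sum_{x\in S}z_x\le1$, and $S$ is feasible. For $y\notin S$, comparing $S$ with $S+y$ gives
\begin{equation}\label{eq:add}
(1-z_y)\,v(y)<\mu .
\end{equation}
So every feasible $T$ has $w(T)\le w(S)+L\mu/(1-q/L)$, which gives the stated ratio.

Finally, suppose $x\in S$, $y\notin S$, $z_y<z_x$, and $v(y)\ge v(x)$. Comparing $S$ with $S-x+y$ gives
\[
\mu(z_x-z_y)\le(1-z_y)\bigl(z_xv(x)-z_yv(y)\bigr)\le(1-z_y)(z_x-z_y)\,v(y).
\]
This contradicts \eqref{eq:add}, so the rule is pro-affordable.
\end{proof}
\end{document}
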